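\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CQA}{\mathsf{\sharp CERTAINTY}}
\newcommand{\cx}{\mathsf{cx}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\any}{\mathsf{any}}
\title{A Fixed-Parameter Dichotomy for Approximately Counting Database Repairs that Satisfy Conjunctive Queries with Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We classify the classes of unions of conjunctive queries for which the number of satisfying primary-key repairs can be approximated in fixed-parameter time, with the query as parameter. Self-joins, constants, and composite keys are allowed. The criterion concerns a computable set of homomorphic images of each query, its \emph{essential witnesses}. If these have bounded submodular width, there is a fixed-parameter randomized approximation scheme. Otherwise, assuming randomized Gap-ETH, no fixed-parameter algorithm achieves even a polynomial ratio. For recursively enumerable classes of bounded arity, the criterion is bounded treewidth, and it suffices to assume that \textsc{Clique} has no randomized fixed-parameter algorithm. Corresponding dichotomies follow for tuple-independent and block-independent probabilistic databases.
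\end{abstract}

\section{The Problem}

A repair of a database keeps exactly one fact for each primary-key value. The problem $\CQA(q)$ asks how many repairs satisfy the Boolean query $q$. It is in FP or $\sharp$P-hard if $q$ is a conjunctive query that is self-join-free~\cite{MW13} or has only simple keys~\cite[Theorem~3]{MW14}. In Wijsen's corrected proof of the second result~\cite{W19}, a minimal query inherits its hardness from its self-join-free variant. That variant can be a poor guide to the degree of the polynomial on the tractable side.

\begin{example}\label{ex:walk}
For a word $\omega=\omega_1\cdots\omega_n$ over $\{R,S\}$ and a constant $c$, let
\[
q_\omega=\{\omega_1(\underline{c},x_1),\ \omega_2(\underline{x_1},x_2),\ \dots,\ \omega_n(\underline{x_{n-1}},c)\},
\]
where keys are underlined. At most one valuation maps $q_\omega$ into a given repair. Summing over valuations therefore solves $\CQA(q_\omega)$ in polynomial time, of degree growing with $n$. If the $n$ relation names are made distinct, a product of $n$ matrices gives the answer, and the degree is constant. For the queries $q_\omega$ themselves, which have treewidth at most one, Corollary~\ref{cor:paths} shows that even approximation within a polynomial factor is W[1]-hard. \qed
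\end{example}

For each fixed union of conjunctive queries, the count has a fully polynomial randomized approximation scheme (FPRAS), again of a degree that depends on the query; see~\cite{CCP19}. We ask when this dependence can be removed.

For a class $\C$ of queries, let $\CQA(\C)$ be the counting problem whose input is a query $q\in\C$ and a database $\db$, of size $\|\db\|$. Below, $f$ is a computable function, $c$ is a constant, and randomized algorithms succeed with probability at least $2/3$.
\begin{itemize}
\item An \emph{FPTRAS} is a randomized algorithm that, given also $\varepsilon>0$, approximates the count within a factor $1+\varepsilon$ in time $f(q)(\|\db\|/\varepsilon)^c$.
\item A \emph{coarse approximation} is a randomized algorithm that approximates the count within a factor $f(q)\|\db\|^c$ in time $f(q)\|\db\|^c$.
\end{itemize}
Under the assumptions named in the abstract, Theorems~\ref{thm:bounded} and~\ref{thm:unbounded} show that a class has either an FPTRAS or no coarse approximation, and they say which.

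The closest earlier results concern polynomial time. Self-join-free queries of bounded hypertree width have an FPRAS in combined complexity on tuple-independent databases~\cite{BM23} and for operational repairs~\cite[Theorem~3.6]{CLPS}. Unless $\mathrm{RP}=\mathrm{NP}$, both results fail once self-joins are allowed~\cite{ABGM}, \cite[Theorem~3.5]{CLPS}. These lower bounds concern particular classes, and they leave fixed-parameter algorithms open. Classifications of query classes are known for ordinary query evaluation~\cite{G07,M13,CGLP}, and there are classifications by hypergraph for approximately counting query answers~\cite{FGRZ}. We know of none for counting repairs or possible worlds in the presence of self-joins.

The new difficulty is that a valuation that folds several atoms onto one fact survives in more repairs than a valuation that does not. Folded images can thus dominate the count, and they can be much wider than the query. Only some folds help. An atom whose non-key positions are padded with fresh variables is satisfied whichever fact is kept for its key, whereas an atom padded with a constant is not. This is the distinction on which the correction in~\cite[Example~2]{W19} turns, and we build the criterion on it.

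\section{The Criterion}

Every relation name has an arity and a set of key positions, which may be all of its positions. A \emph{term} is a variable or a constant. A Boolean conjunctive query is a finite nonempty set of atoms, and a database is a finite set of variable-free atoms, called facts. From here on, a \emph{query} $q$ is a finite disjunction of Boolean conjunctive queries.

Two atoms are \emph{key-equal} if they have the same relation name and the same terms at the key positions. A set of atoms is \emph{consistent} if no two distinct members are key-equal. The \emph{blocks} of $\db$ are its classes of key-equal facts, and a \emph{repair} selects one fact from each block. Let $\rf(q,\db)$ be the fraction of repairs that satisfy $q$. The number of repairs is the product of the block sizes, so approximating this fraction is the same as approximating the count.

A \emph{homomorphism} $h:p\to p'$ between sets of atoms is a map on terms that fixes constants and sends each atom of $p$ to an atom of $p'$. A \emph{section} of $h$ is a homomorphism $s:p'\to p$ such that $h\circ s$ is the identity.

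\begin{definition}
Let $p$ be a set of atoms. Following~\cite[p.~156]{MW14}, an atom of $p$ is \emph{complex} if one of its non-key positions holds a constant, or a variable that occurs at least twice in $p$. We write $\cx(p)$ for the set of complex atoms.

A variable at a non-key position of a non-complex atom is \emph{idle}; it occurs only once in $p$. All other variables are \emph{live}. The hypergraph $H(p)$ has the live variables as vertices. Its edges are the nonempty sets of live variables of single atoms.

A homomorphism from $p$ is \emph{tight} if distinct atoms of $\cx(p)$ have distinct images.
\end{definition}

\begin{definition}\label{def:essential}
A \emph{witness} of $q$ is a finite set of atoms into which some disjunct of $q$ has a homomorphism. A witness $p$ is \emph{essential} if it is consistent and every tight homomorphism from a witness of $q$ to $p$ has a section.

We write $\tw^*(q)$ and $\subw^*(q)$ for the largest treewidth and the largest submodular width of $H(p)$ over the essential witnesses $p$ of $q$. Both are $0$ if there is no essential witness.
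\end{definition}

Recall from~\cite{M13} that $\subw(H)\le w$ if, for every monotone submodular function $b$ on vertex sets with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$, some tree decomposition of $H$ has $b(B)\le w$ for all bags $B$. In particular, $\subw(H)\le\tw(H)+1$.

\begin{example}
The query $\{R(\underline{x},y),R(\underline{y},z),R(\underline{z},x)\}$ has two essential witnesses: itself and $\{R(\underline{x},x)\}$. Its self-join-free variant $\{R_1(\underline{x},y),R_2(\underline{y},z),R_3(\underline{z},x)\}$ has only itself. For instance, the map onto $\{R_1(\underline{x},x),R_2(\underline{x},x),R_3(\underline{x},x)\}$ saves no fact; it is tight and has no section. \qed
\end{example}

\begin{lemma}\label{lem:tight}
Let $h:p\to p'$ be tight, and let $F\in\cx(p)$. Some non-key position of $h(F)$ holds a constant of $p$, or a term that occurs at least twice in $p'$. Hence $h(\cx(p))\subseteq\cx(p')$, and compositions of tight homomorphisms are tight.
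\end{lemma}
\begin{proof}
Let the term $t$ at the non-key position $i$ make $F$ complex. The claim is clear if $t$ is a constant. Otherwise $t$ also occurs at a position $j$ of an atom $G$, with $(G,j)\ne(F,i)$. If $(h(G),j)=(h(F),i)$, then $G$ is a second complex atom with the same image as $F$, which tightness forbids. So $h(t)$ occurs twice in $p'$.
\end{proof}

A \emph{quotient} of $q$ is obtained from a disjunct by replacing its variables with variables of that disjunct or constants of $q$. There are finitely many quotients. Every witness receives a homomorphism from some quotient that is injective on terms, and therefore tight. To see this, take the image of a disjunct in the witness, and rename every term that is not a constant of $q$ to one of its preimages.

\begin{lemma}\label{lem:essential}
Up to renaming of variables, every essential witness of $q$ is a quotient, and the list of essential witnesses is computable from $q$. A consistent database $\rep$ satisfies $q$ if and only if some essential witness has a tight homomorphism to $\rep$.
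\end{lemma}
\begin{proof}
If $p$ is essential, an injective homomorphism from a quotient to $p$ has a section, so it is a renaming.

In Definition~\ref{def:essential}, it suffices to test homomorphisms from quotients. Indeed, let $h:p'\to p$ be tight, and let $\iota$ be an injective homomorphism from a quotient to $p'$. Then $h\circ\iota$ is tight, and a section $s$ of $h\circ\iota$ gives the section $\iota\circ s$ of $h$. This proves computability.

A database that receives a homomorphism from a witness satisfies $q$. Conversely, suppose that $\rep\models q$. Consider the nonempty finite set of quotients that have a tight homomorphism to $\rep$. Preorder it by letting $p'\preceq p$ if there is a tight homomorphism $p'\to p$. Among the minimal elements, choose $p$ with the fewest atoms. No proper subset of $p$ is a witness, since a quotient mapping injectively into that subset would be a minimal element with fewer atoms.

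Suppose that $p$ has distinct key-equal atoms $F$ and $G$. They have the same image in $\rep$, so one of them, say $F$, is not complex. Sending the idle variables of $F$ to the corresponding terms of $G$ maps $p$ into $p\setminus\{F\}$. That set is then a witness, a contradiction. Thus $p$ is consistent.

Finally, let $h:p'\to p$ be tight, with $p'$ a quotient. By minimality, there is a homomorphism $g:p\to p'$. The image of $h\circ g$ is a witness, so it is all of $p$. Hence $h\circ g$ is an automorphism, and $g\circ(h\circ g)^{-1}$ is a section of $h$.
\end{proof}

\section{The Solution}

We begin with hardness. As in~\cite{G07,M13}, we spread a constraint problem over a hypergraph. As in~\cite[proof of Lemma~1]{W19}, we tag each value with the variable that it instantiates.

An additional argument is needed because repairs are unweighted. Giving a fact probability $1/M$ costs $M$ facts, so $M$ cannot be large enough to outweigh all valuations that use one fact too many. We will show that each extra fact buys a valuation only a small amount of freedom, and then make the encoding tolerate many extra facts.

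\begin{definition}\label{def:layout}
A \emph{constraint instance} $I$ has a finite set $X$ of unknowns, a finite domain $\Sigma$, and constraints on pairs of unknowns. A \emph{layout} of $I$ in a set $p$ of atoms assigns to each $u\in X$ a nonempty connected set $\psi(u)$ of vertices of $H(p)$. Here two vertices are adjacent if they share an edge.

For a live variable $x$, let $X_x=\{u\mid x\in\psi(u)\}$. For an atom $F$, let $X_F$ be the union of the sets $X_x$ over its live variables. The layout has \emph{depth at most $d$} if $|X_F|\le d$ for all $F$. An assignment $X_F\to\Sigma$ is \emph{valid for $F$} if it satisfies all constraints within $X_F$.

For $S\subseteq p$, an \emph{$S$-solution} gives an assignment $\alpha_x:X_x\to\Sigma$ to each live variable $x$ that does not occur in $S$. We require that, for every $F\in p$, the assignments given to variables of $F$ have a common extension that is valid for $F$. The layout is \emph{$J$-refuting} if there is no $S$-solution with $|S|<J$.
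\end{definition}

In an $S$-solution, $\alpha_x(u)$ is constant as $x$ ranges over any connected subset of $\psi(u)$ that avoids the variables of $S$.

\begin{lemma}\label{lem:gap}
Let $p$ be an essential witness of $q$, and let $m=|\cx(p)|$. Let $C$ be the number of pairs $(p',h)$, where $p'$ is in the list of essential witnesses and $h:p'\to p$ is a homomorphism. Given a layout of $I$ in $p$ of depth at most $d$, and an integer $M\ge|\Sigma|^d$, one can construct a database $\db$ with at most $|p|\,|\Sigma|^dM$ facts such that:
\begin{enumerate}
\item if $I$ is satisfiable, then $\rf(q,\db)\ge M^{-m}$;
\item if the layout is $J$-refuting, then $\rf(q,\db)\le C\,|\Sigma|^{|X|}\,(|\Sigma|^d/M)^J\,M^{-m}$.
\end{enumerate}
The construction takes time polynomial in $M$ and the sizes of $q$, $p$, and $I$.
\end{lemma}
\begin{proof}
For $F\in p$ and $\alpha$ valid for $F$, let $F[\alpha]$ result from $F$ by replacing each live variable $x$ with the tagged value $\langle\alpha|_{X_x},x\rangle$. Tagged values are constants that do not occur in $q$. A \emph{filler} is a fact whose non-key positions hold fresh constants, each used only once. The database is built as follows.
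\begin{itemize}
\item For complex $F$, insert all facts $F[\alpha]$, which we call \emph{genuine}. Then add fillers to each resulting block until it has exactly $M$ facts.
\item For non-complex $F$ and each valid $\alpha$, insert one filler that is key-equal to $F[\alpha]$.
\end{itemize}
Since $p$ is consistent, facts made for different atoms lie in different blocks. Let $\pi$ send $\langle\alpha,x\rangle$ to $x$, fix the constants of $q$, and send a fresh constant at position $i$ of a fact made for $F$ to the $i$th term of $F$. Thus $\pi$ maps every fact made for $F$ to $F$.

Suppose that $\alpha$ satisfies $I$. The facts $F[\alpha|_{X_F}]$ with $F\in\cx(p)$ lie in $m$ distinct blocks of size $M$. Every repair that contains them receives a homomorphism from $p$. This proves the first item.

For the second item, Lemma~\ref{lem:essential} lets us take a union bound over tight homomorphisms $g:p'\to\db$, where $p'$ is essential and $g(p')$ is consistent. Group them by the pair $(p',h)$ with $h=\pi\circ g$. There are at most $C$ groups. Fix a nonempty one.

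By Lemma~\ref{lem:tight}, each $g$ in the group maps complex atoms to genuine facts. Hence $h(\cx(p'))\subseteq\cx(p)$. The live variables of a non-complex atom are at key positions, and every key in $\db$ comes from a valid assignment. We therefore have the following property.
\begin{quote}
$(*)$ For every $F'\in p'$, there is an $\alpha$ valid for $h(F')$ such that $g(y)=\langle\alpha|_{X_{h(y)}},h(y)\rangle$ whenever $y$ is a live variable of $F'$ and $h(y)$ is a variable.
\end{quote}

\emph{Merging the extra atoms.}
Let $j=|\cx(p')|-|h(\cx(p'))|$. In each class of complex atoms with the same image under $h$, pair one member with each of the others. This gives $j$ pairs. Identify, position by position, the terms of paired atoms. Identified terms have the same image under $h$, so no two constants are identified. Let $\kappa:p'\to p''$ be the resulting surjective homomorphism, and write $h=h''\circ\kappa$.

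The set $p''$ is a witness. Idle variables of $p'$ are not identified with anything, so they remain idle, and $\cx(p'')\subseteq\kappa(\cx(p'))$. By construction, $h''$ is injective on $\kappa(\cx(p'))$. Thus $h''$ is tight. Since $p$ is essential, $h''$ has a section $s:p\to p''$. We fix $\kappa$ and $s$ for the whole group.

The section $s$ is injective on terms, so $s(\cx(p))\subseteq\cx(p'')\subseteq\kappa(\cx(p'))$. Applying $h''$ gives $h(\cx(p'))=\cx(p)$. Using once more that $h''$ is injective on $\kappa(\cx(p'))$, we obtain
\begin{equation}\label{eq:lift}
|\cx(p')|=m+j,\qquad \kappa(F')=s(h(F'))\quad\text{for all }F'\in\cx(p').
\end{equation}

For a live variable $x$ of $p$, let $Y_x=\kappa^{-1}(s(x))$. The members of this nonempty set are mapped to $x$ by $h$, so they are variables. They are live, because $s(x)$ occurs at a key position or in a complex atom of $p''$. Each $F\in p$ has a \emph{lift}, that is, an atom $F'\in p'$ with $\kappa(F')=s(F)$. A lift satisfies $h(F')=F$, and it has a member of $Y_x$ wherever $F$ has the live variable $x$.

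\emph{There are many extra atoms.}
Let $S\subseteq p$ be the set of images under $h$ of the $j$ pairs. If a live variable $x$ does not occur in $S$, then $Y_x$ has a single member $y$. Take any $g$ in the group, and define $\alpha_x$ by $g(y)=\langle\alpha_x,x\rangle$. Applying $(*)$ to lifts shows that this is an $S$-solution. Hence $j\ge|S|\ge J$.

\emph{Each extra atom gives little freedom.}
For $u\in X$, let $\Gamma_u$ be the graph on $\bigcup_{x\in\psi(u)}Y_x$ in which two variables are adjacent if they occur together in an atom of $p'$. Let $j_u$ be the number of pairs whose image $F$ has $u\in X_F$. We claim that $\Gamma_u$ has at most $1+j_u$ components.

For each of these $j_u$ pairs, add edges between the vertices of $\Gamma_u$ that stand at equal positions of its two atoms. The vertices within one atom form a clique, so each pair lowers the number of components by at most one. After all additions, each $Y_x$ with $x\in\psi(u)$ is connected, by the definition of $\kappa$. If $x,x'\in\psi(u)$ occur in a common atom, a lift of that atom joins $Y_x$ to $Y_{x'}$. Since $\psi(u)$ is connected, so is the final graph. The claim follows.

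The graphs $\Gamma_u$ thus have at most $|X|+jd$ components in total. By $(*)$, the value that $g(y)$ assigns to $u$ is constant on each component of $\Gamma_u$. So the members of the group have at most $|\Sigma|^{|X|+jd}$ different restrictions to $\bigcup_xY_x$.

Such a restriction determines $g(\cx(p'))$. Indeed, by~\eqref{eq:lift}, a term of a complex atom either belongs to some $Y_x$ or is mapped by $h$ to a constant. In the latter case $g$ maps it to the same constant, because the image fact is genuine.

Each set $g(\cx(p'))$ consists of $m+j$ facts from distinct blocks of size $M$. The group therefore accounts for a fraction of the repairs that is at most
\[
|\Sigma|^{|X|+jd}\,M^{-m-j}\le|\Sigma|^{|X|}\,(|\Sigma|^d/M)^J\,M^{-m}.
\]
Summing over the groups proves the second item.
\end{proof}

We turn to the algorithm. A \emph{DNNF} is a circuit of AND and OR gates over literals and Boolean constants in which the inputs of each AND gate mention pairwise disjoint sets of variables. We use three known results.
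\begin{description}
\item[Color coding~\cite{AYZ}.] One can compute in time $f(m)N^{O(1)}$ a family of maps from an $N$-element set to an $m$-element set such that every $m$-element subset is mapped bijectively by some member.
\item[Splitting~\cite{M13,BS,ANS}.] Let $w\ge1$ and $\subw(H)\le w$. Suppose that each edge of $H$ carries a table of valuations of its vertices, and that the tables have total size $N$. In time $f(H)N^{O(w)}$ one can compute a list of tree decompositions of $H$, with a table for each bag, such that every valuation in the join of the edge tables is in the join of the bag tables of some listed decomposition.
\item[Model counting~\cite{MC}.] The number of satisfying assignments of a DNNF has an FPRAS.
\end{description}
The next proof extends the usual circuit for self-join-free queries, for which see~\cite{AC}. Colors take over the role of distinct relation names.

\begin{lemma}\label{lem:circuit}
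Fix $w\ge1$. Given $q$ with $\subw^*(q)\le w$ and a database $\db$, one can compute in time $f(q)\|\db\|^{O(w)}$ a DNNF whose satisfying assignments correspond bijectively to the repairs that satisfy $q$. Consequently, $\CQA(\C)$ has an FPTRAS whenever $\subw^*$ is bounded on $\C$.
\end{lemma}
\begin{proof}
Take a Boolean variable $Z_A$ for each fact $A$. For a fact $A$ in a block $B$, let
\[
\pick(A)=Z_A\wedge\bigwedge_{A'\in B\setminus\{A\}}\neg Z_{A'},
\qquad
\any(B)=\bigvee_{A\in B}\pick(A).
\]

Let $p$ be an essential witness. Compute a family of colorings of the blocks by atoms of $p$ with the following property: for every choice of distinct blocks $B_F$, $F\in\cx(p)$, some coloring gives each $B_F$ the color $F$. Color coding, followed by all permutations of the colors, provides such a family. If $\cx(p)$ is empty, one arbitrary coloring suffices.

Fix a coloring. For an atom $F\in p$ and a valuation $\beta$ of its live variables, define a gate $G(F,\beta)$.
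\begin{itemize}
\item If $F$ is complex and $\beta(F)$ is a fact in a block of color $F$, the gate is the conjunction of $\pick(\beta(F))$ and of $\any(B)$ for all other blocks $B$ of that color.
\item If $F$ is not complex and some fact of $\db$ is key-equal to $\beta(F)$, the gate is the conjunction of $\any(B)$ for all blocks $B$ of color $F$.
\item In all other cases, the gate is false.
\end{itemize}

For each edge of $H(p)$, choose an atom that defines it, and tabulate the valuations of the edge that extend to a map of this atom into $\db$. Apply splitting. Root each listed decomposition, and assign each atom to one node whose bag contains its live variables. For a node $t$ and a valuation $\beta$ in its table, let
\[
G(t,\beta)=\bigwedge_{F\text{ assigned to }t}G(F,\beta)\ \wedge\bigwedge_{t'\text{ child of }t}\ \bigvee_{\beta'}G(t',\beta'),
\]
where $\beta'$ ranges over the valuations in the table of $t'$ that agree with $\beta$. The output is the disjunction of the gates at the roots, over all essential witnesses, colorings, and decompositions. Different atoms have disjoint color classes, so this is a DNNF. It is computed within the stated time.

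Suppose that an assignment satisfies the circuit. Then, for some $p$ and some coloring, compatible bag valuations combine into one valuation $\beta$ that makes all gates $G(F,\beta)$ true. Every block has a color, so the assignment describes a repair $\rep$. This repair contains $\beta(F)$ for each complex $F$, and a fact key-equal to $\beta(F)$ for each other $F$. As idle variables occur only once, $\beta$ extends to a homomorphism $p\to\rep$. Thus $\rep\models q$.

Conversely, let a repair $\rep$ satisfy $q$. Lemma~\ref{lem:essential} gives an essential witness $p$ and a tight homomorphism $g:p\to\rep$. The facts $g(F)$, $F\in\cx(p)$, lie in distinct blocks, so some coloring gives each of these blocks the corresponding color $F$. The restriction of $g$ to the live variables lies in the join of the bag tables of some listed decomposition. The corresponding root gate accepts $\rep$.
\end{proof}

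We can now prove the dichotomies. In the first one, \textsc{Clique} is parameterized by the size of the clique, and is thus W[1]-complete.

\begin{theorem}\label{thm:bounded}
Let $\C$ be a recursively enumerable class of queries of bounded arity. If $\tw^*$ is bounded on $\C$, then $\CQA(\C)$ has an FPTRAS. Otherwise it has no coarse approximation, unless \textsc{Clique} has a randomized fixed-parameter algorithm.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:circuit}. For the second, let $a$ bound the arities, and suppose that there is a coarse approximation with function $f$ and integer exponent $c$. Let $G$ be a graph with $n\ge2$ vertices in which we seek a clique of size $k$. Take $X=\{1,\dots,k\}$ and $\Sigma=V(G)$, and require every two distinct unknowns to take adjacent values. Put
\[
e=1+c(4a+3),\qquad J=k+2+2e,\qquad K=kaJ.
\]

Every graph of sufficiently large treewidth has the $K\times K$ grid as a minor~\cite{RS}. By enumerating $\C$ and using Lemma~\ref{lem:essential}, we can therefore find $q\in\C$, an essential witness $p$ of $q$, and such a minor in the adjacency graph of $H(p)$. The time needed is a computable function of $k$.

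A \emph{row} is the union of the branch sets in one row of the grid, and a \emph{column} is defined likewise. Distribute the rows and columns so that each $i\in X$ owns $aJ$ rows and $aJ$ columns, and let $\psi(i)$ be their union. Rows and columns are connected, and each row meets each column, so $\psi$ is a layout. A variable lies in at most one row and one column. Hence the depth is at most $2a$.

We show that the layout is $J$-refuting if $G$ has no $k$-clique. Consider an $S$-solution with $|S|<J$. Fewer than $aJ$ variables occur in $S$, so each $i$ owns a row and a column that avoid them. Let $v_i$ be the constant value of $\alpha_x(i)$ on that row, and $v_i'$ its constant value on that column. The row of $i$ meets the column of $j$ in some variable $x$, and $\alpha_x$ extends to a valid assignment. For $i=j$, this gives $v_i=v_i'$. For $i\ne j$, it shows that $v_i$ and $v_j'$ are adjacent. So $v_1,\dots,v_k$ form a clique.

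Apply Lemma~\ref{lem:gap} with $d=2a$ and $M=n^{2a}L$, where $L\ge n$. The database has at most $|p|L^{4a+1}$ facts, so $\|\db\|\le f_1(q)L^{4a+2}$ for some computable $f_1$. Choose $L=\max\{n,C,f(q),f_1(q)\}$. The approximation factor is then at most $L^e$.

If $G$ has a $k$-clique, then $\rf(q,\db)\ge M^{-m}$, and the estimate is at least $L^{-e}M^{-m}$. Otherwise,
\[
\rf(q,\db)\le Cn^kL^{-J}M^{-m}\le L^{-2e-1}M^{-m},
\]
and the estimate is at most $L^{-e-1}M^{-m}$. The estimate thus decides the instance with probability at least $2/3$. Since $a$ and $c$ are constants, the whole computation takes fixed-parameter time.
\end{proof}

For unbounded arity, we use the randomized \emph{Gap Exponential Time Hypothesis}, or Gap-ETH~\cite{D16,MR17}. It asserts that there are $\gamma,\delta>0$ such that no randomized algorithm running in time $O(2^{\gamma\ell})$ distinguishes satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment falsifies at least $\delta\ell$ clauses. By the linear-size reduction of~\cite{PY}, we may assume that each variable occurs in at most $\Delta$ clauses, for a constant $\Delta$. The grid is replaced by the following consequence of~\cite[Theorems~5.1 and~6.1]{M13}.
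\begin{description}
\item[Embedding.] For every $\eta>0$, every hypergraph $H$ of sufficiently large submodular width has the following property. Let $G$ be a graph with no isolated vertices and sufficiently many edges, depending on $H$. One can assign a nonempty connected set $\psi(u)\subseteq V(H)$ to each vertex $u$ of $G$ so that, for adjacent $u$ and $v$, some edge of $H$ meets both $\psi(u)$ and $\psi(v)$, and so that each edge of $H$ meets $\psi(u)$ for at most $\eta|E(G)|$ vertices $u$. For fixed $H$, this takes polynomial time.
\end{description}

\begin{theorem}\label{thm:unbounded}
Let $\C$ be any class of queries. If $\subw^*$ is bounded on $\C$, then $\CQA(\C)$ has an FPTRAS. Otherwise it has no coarse approximation, unless randomized Gap-ETH fails.
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:circuit}. Suppose that $\subw^*$ is unbounded and that there is a coarse approximation with exponent $c$. Let $\eta>0$ be a small constant, chosen below. Fix one query $q\in\C$ with an essential witness $p$ such that $H(p)$ has the embedding property for $\eta/3$.

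Take a formula with $\ell$ clauses, where $\ell$ is sufficiently large. Let $X$ consist of its clauses and the variables occurring in them, so $|X|\le4\ell$. Let $\Sigma=\{0,1,2\}$. The value of a clause selects one of its literals, and a variable is true if its value is nonzero. Constraints between each clause and its variables require the selected literal to be true. The graph of these constraints has between $\ell$ and $3\ell$ edges. Embedding it gives a layout of depth at most $d=\eta\ell$.

Given an $S$-solution, call an unknown \emph{damaged} if it lies in $X_F$ for some $F\in S$. At most $|S|\eta\ell$ unknowns are damaged. Each undamaged $u$ has a single value throughout $\psi(u)$. These values satisfy every constraint between undamaged unknowns, because some atom meets both of their sets. We obtain a truth assignment that falsifies at most $\Delta|S|\eta\ell$ clauses. For a negative instance of the gap problem, the layout is therefore $J$-refuting with $J=\lceil\delta/(\Delta\eta)\rceil$.

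Put $b=1+5\Delta/\delta$ and $M=3^{\lceil b\eta\ell\rceil}$. Then $(3^d/M)^J\le3^{-5\ell}$. By Lemma~\ref{lem:gap}, a satisfiable formula gives $\rf(q,\db)\ge M^{-m}$, whereas a negative instance gives
\[
\rf(q,\db)\le C\,3^{-\ell}M^{-m}.
\]
Moreover, $\|\db\|\le3^{(b+1)\eta\ell}\ell^{O(1)}$.

The constant $b$ does not depend on $\eta$, and $C$ and $f(q)$ do not depend on $\ell$. We can thus choose $\eta$, in terms of $b$, $c$, and $\gamma$ only, so that the square of the approximation factor is $o(3^\ell)$ and the total running time is $O(2^{\gamma\ell})$. For large $\ell$, the estimate separates the two cases, and Gap-ETH fails.
\end{proof}

\section{The Consequences}

If all positions of all relations are key positions, every database is its own only repair, and every homomorphism is tight. The only essential witness of a conjunctive query is then its core. In this case, our criteria reduce to those for query evaluation in~\cite{G07} and~\cite{M13,CGLP}. In general, the core does not suffice. A comparable phenomenon is known for directed Steiner networks, whose complexity depends on the treewidth of minimal solutions~\cite{FM}.

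The theorems also cover probabilistic databases. In a \emph{block-independent} database, facts carry rational probabilities that sum to at most $1$ in each block. Independently, each block contributes at most one fact, according to these probabilities. \emph{Tuple-independent} databases are the case where all positions are key positions. Let $q^0$ be obtained from $q$ by giving each relation name an extra non-key position and filling it with $0$ in every atom. Padding with zeros, which caused the error corrected in~\cite{W19}, is appropriate here because every fact may be absent.

\begin{corollary}\label{cor:prob}
Theorems~\ref{thm:bounded} and~\ref{thm:unbounded} hold for approximating the probability of $q\in\C$ on block-independent databases, with the criteria $\tw^*(q^0)$ and $\subw^*(q^0)$. When probabilities are written in binary, the randomized Exponential Time Hypothesis (ETH) can replace Gap-ETH.
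\end{corollary}
\begin{proof}
Given a database $\db$ for $q^0$, keep the facts that end in $0$, drop this position, and give each such fact the reciprocal of its original block size as probability. The probability of $q$ is then $\rf(q^0,\db)$. This transfers the lower bounds.

For the algorithm, append $0$ to every fact, and add to each block a fact ending in $1$ that carries the remaining probability. Write the probabilities in a block $B$ as $n_A/n_B$ with a common denominator. Represent the choice in $B$ by the bits of an integer in $[0,n_B)$, and split this range into intervals of lengths $n_A$. In Lemma~\ref{lem:circuit}, let $\pick(A)$ say that the integer lies in the interval of $A$. This is a disjunction of $O(1+\log n_B)$ conjunctions of literals. The number of satisfying assignments of the resulting DNNF, divided by $\prod_Bn_B$, is the required probability.

By sparsification~\cite{IPZ}, randomized ETH excludes time $O(2^{\gamma\ell})$ for 3-SAT with $\ell$ clauses, for some $\gamma>0$. For an unsatisfiable formula, the layout in the proof of Theorem~\ref{thm:unbounded} is $1$-refuting. Taking $M=3^{5\ell+\lceil\eta\ell\rceil}$ gives the same gap as in that proof. Only the genuine facts need to be written down, each with probability $1/M$. This takes time $3^{\eta\ell}\ell^{O(1)}$, and the argument ends as before.
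\end{proof}

We return to Example~\ref{ex:walk}. For a word $\omega$ of length $n$, let $\mathit{path}_\omega=\{\omega_i(\underline{x_{i-1},x_i})\mid1\le i\le n\}$.

\begin{corollary}\label{cor:paths}
Unless \textsc{Clique} has a randomized fixed-parameter algorithm, there is no coarse approximation for
\begin{enumerate}
\item counting the repairs that satisfy $q_\omega$, for $\omega\in\{R,S\}^+$; or
\item the probability of $\mathit{path}_\omega$ on tuple-independent databases, for $\omega\in\{R,S\}^+$.
\end{enumerate}
Both problems have an FPTRAS for $\omega\in\{R\}^+$. So does $\CQA(\C)$ for the class $\C$ of all queries over one binary relation with a simple key.
\end{corollary}
\begin{proof}
For $K\ge3$, consider the torus $\mathbb{Z}_K^2$ with $R$-edges $v\to v+(1,0)$ and $S$-edges $v\to v+(0,1)$. It is strongly connected, so some closed walk from the origin contains every walk of two edges. Let $\omega$ be its label. View the torus as a set $p$ of atoms. For the first item, the origin is the constant $c$ and the other vertices are variables. For the second, all vertices are variables and the atoms are padded with $0$. Then $p$ is a consistent witness of $q_\omega$, respectively of $\mathit{path}_\omega^0$, and $H(p)$ contains a $(K-1)\times(K-1)$ grid.

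To see that $p$ is essential, let $h:p'\to p$ be tight, with $p'$ a quotient. The query traces a walk in $p'$. Its image under $h$ has label $\omega$, so it is a translate of the chosen walk and contains every walk of two edges. All atoms of $p'$ are complex. Hence each edge of the torus has exactly one preimage.

Take any edge entering a vertex $v$ and any edge leaving $v$. Their preimages are consecutive somewhere on the walk in $p'$. Thus the heads of the preimages of the entering edges and the tails of the preimages of the leaving edges are all one term, which we call $s(v)$. In the first item $s(c)=c$, since the walk starts at $c$. So $s$ is a section of $h$. The lower bounds now follow from Theorem~\ref{thm:bounded} and Corollary~\ref{cor:prob}.

A consistent set of atoms over one binary simple-key relation is a graph of out-degree at most one, so its treewidth is at most two. For $\omega\in\{R\}^+$, a quotient of $\mathit{path}_\omega^0$ either is a path or contains a directed cycle, and such a cycle is itself a witness. No proper subset of an essential witness is a witness, because the inclusion would have no section. The essential witnesses are therefore paths and cycles.
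\end{proof}

In the second item, whether the probability is positive can be decided in polynomial time. The dichotomy is therefore different from that of the underlying decision problem.

The factor $f(q)$ on the tractable side cannot always be made polynomial. View a directed graph with a sink $c'\ne c$ as a binary simple-key relation. Some repair satisfies $\{R(\underline{c},x_1),\dots,R(\underline{x_{n-1}},c')\}$ exactly when the graph has a simple path of length $n$ from $c$ to $c'$. These queries thus have an FPTRAS, but no FPRAS in combined complexity unless $\mathrm{RP}=\mathrm{NP}$. We have not classified the classes with such an FPRAS, or the classes with an exact fixed-parameter algorithm. We also leave open whether ETH suffices in Theorem~\ref{thm:unbounded}.

\end{document}
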